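\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[A formula for isometric SPR embeddings]{A formula for isometric embeddings into $C(K)$-spaces doing stable phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Garc\'ia-S\'anchez and de Hevia showed that, for $2<\alpha<\omega$, the space $C[1,\omega^\alpha]$ has an isometric copy doing stable phase retrieval (SPR) in every $C(K)$ with $K^{(\alpha)}\neq\varnothing$, and that for $\alpha=2$ such a copy exists exactly when $|K''|\geq2$. We give a short, self-contained proof, for real and complex scalars, in which the embedding is a single formula. A variant of the formula has an SPR constant independent of $\alpha$.
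\end{abstract}

\maketitle

\section{Introduction}

Detectors in optics and crystallography record the modulus of a signal and lose its phase. \emph{Phase retrieval} is the task of reconstructing the signal, up to a unimodular factor, from this information. Since measurements are noisy, one wants the reconstruction to be \emph{stable} (see the survey \cite{GKR}). Freeman, Oikhberg, Pineau and Taylor \cite{FOPT} studied stability as a property of subspaces of function spaces. This note concerns the space $C(K)$ of continuous functions on a compact Hausdorff space $K$.

\subsection{Motivation and earlier results}
The scalars may be real or complex. We write $K'$ for the set of non-isolated points of $K$, and put $K^{(0)}=K$ and $K^{(n+1)}=(K^{(n)})'$.

\begin{defi}[{\cite[Definition 3.2]{FOPT}}]
A subspace $E\subseteq C(K)$ does \emph{$C$-stable phase retrieval} (\emph{$C$-SPR}) if
\[
\min_{|\lambda|=1}\|f-\lambda g\|\leq C\,\bigl\||f|-|g|\bigr\|\qquad(f,g\in E).
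\]
A linear embedding is an \emph{SPR embedding} if its range does $C$-SPR for some $C$.
\end{defi}

By \cite[Theorem 6.1]{FOPT}, a real $C(K)$-space contains an isometric SPR copy of $c_0$ if and only if $K'$ is infinite. The same paper asks whether higher derivatives of $K$ produce SPR copies of the spaces $C[1,\omega^\alpha]$ \cite[Question 6.4]{FOPT}. Garc\'ia-S\'anchez and de Hevia solved the isometric problem for finite $\alpha$. Their results combine into the following statement.

\begin{theorem}[{\cite[Theorems 2.1, 4.5, 4.6 and Proposition 4.7]{GH}}]\label{thm:main}
Let $K$ be a compact Hausdorff space and $2\leq\alpha<\omega$. There is an isometric SPR embedding of $C[1,\omega^\alpha]$ into $C(K)$ if and only if $K^{(\alpha)}\neq\varnothing$ and $|K''|\geq2$.
\end{theorem}

For $\alpha\geq3$ the condition $K^{(\alpha)}\neq\varnothing$ alone suffices, since it forces $K''$ to be infinite. The existence proof in \cite{GH} is for real scalars and gives the constant $6(\alpha+1)$. A sequel with Taylor \cite{GHT} constructs complex SPR copies of $c_0$, and treats all countable $\alpha$ under a stronger hypothesis, which for finite $\alpha$ and real scalars reads $K^{(2\alpha)}\neq\varnothing$.

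The proof in \cite{GH} first reduces the problem to ordinal intervals. This takes an induction on operators, which rests on the results of Rondo\v{s} and Sobota \cite{RS} about embeddings that preserve norms of positive parts, and which keeps track of supports, positivity and point evaluations. An SPR copy of $c_0$ is then built in $C[1,\omega^2]$, and stability is deduced from the characterization of SPR by almost disjoint pairs \cite[Theorem 3.4]{FOPT}.

\subsection{Summary of the proof}
We replace $[1,\omega^n]$ by the homeomorphic space $\sigma_n$ of subsets of $\N$ with at most $n$ elements (Section~\ref{sec:obs}). The only construction on $K$ is then a continuous map into $[0,1]^\N$ whose range contains $\sigma_n$ (Lemma~\ref{lem:map}). We use it twice. For $n=\alpha$, composition with this map gives the isometry. For $n=2$, a linear combination of its coordinates gives stability, by a direct estimate (Lemma~\ref{lem:phase}). The two terms make up formula \eqref{eq:T}, and the real constant is again $6(\alpha+1)$.

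Thus the induction on operators, the transfer of SPR between spaces, the separate construction for $c_0$ and the characterization of SPR are all avoided. The outside tools are Urysohn's lemma and dominated convergence. Section~\ref{sec:main} also contains a short proof of necessity, and ends with answers to two questions from \cite{GH}.

Several ideas are borrowed. Letting one part of $K$ carry the norm, while another recovers the sign from the increments of the function, is the plan of \cite[Lemma 4.1 and Proposition 4.2]{GH}. Measuring sums of two coordinates comes from \cite[Theorem 6.1]{FOPT}, and its complex form from \cite[Lemma 2.6]{GHT}. The disjoint open sets in Lemma~\ref{lem:map} are chosen in the standard way, as in \cite[Lemma 3.1]{RS}; a related gluing of maps on clopen sets is \cite[Lemma 3.11]{RS}. Formula \eqref{eq:ext} is the Lov\'asz extension of a set function \cite{Lo}, and polarization is a familiar tool in phase retrieval \cite{ABFM}.

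\section{Some observations on \texorpdfstring{$C[1,\omega^\alpha]$}{the domain}}\label{sec:obs}

Let $\N=\{1,2,\dots\}$. For $n\geq0$ consider the compact metrizable spaces
\[
\Delta_n=\{p\in[0,1]^\N: p_i\neq0\text{ for at most $n$ indices }i\},\qquad
\sigma_n=\Delta_n\cap\{0,1\}^\N,
\]
with the product topology. We identify the points of $\sigma_n$ with the subsets of $\N$ of size at most $n$.

It is well known that $\sigma_n$ is homeomorphic to $[1,\omega^n]$. Indeed, both are singletons for $n=0$. Sorting the non-empty sets by their least element shows that $\sigma_n$ is the one-point compactification of a disjoint sequence of clopen copies of $\sigma_{n-1}$, and $[1,\omega^n]$ arises from $[1,\omega^{n-1}]$ in the same way. So we work with $C(\sigma_\alpha)$, about which we need two observations.

First, every $f\in C(\sigma_\alpha)$ extends to $\Delta_\alpha$ by
\begin{equation}\label{eq:ext}
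\widetilde f(p)=\int_0^1 f(\{i:p_i>r\})\,dr .
\end{equation}
The extension is linear in $f$ and satisfies $|\widetilde f|\leq\|f\|$. It is continuous by dominated convergence: if $p^k\to p$, then $\{i:p^k_i>r\}\to\{i:p_i>r\}$ in $\sigma_\alpha$ unless $r$ is one of the finitely many values of $p$.

Second, define the \emph{increments} of $f$ by
\[
d_\varnothing(f)=f(\varnothing),\qquad d_A(f)=f(A)-f(A\setminus\{\max A\})\quad(\varnothing\neq A\in\sigma_\alpha).
\]
Only finitely many sets have a given maximum, so $(d_A(f))_A$ is a null family by the uniform continuity of $f$. Also, $f(A)$ is the sum of $d_B(f)$ over the $|A|+1$ initial segments $B$ of $A$. Hence
\begin{equation}\label{eq:inc}
|d_A(f)|\leq2\|f\|\qquad\text{and}\qquad\|f\|\leq(\alpha+1)\max_A|d_A(f)|.
\end{equation}

\section{A simplification of the construction}\label{sec:lemmas}

\subsection{A map in place of an operator}

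\begin{lemma}\label{lem:map}
Let $K$ be a compact Hausdorff space and $U$ an open set that meets $K^{(n)}$. There is a continuous map $u:K\to\Delta_n$ that vanishes off $U$ and satisfies $\sigma_n\subseteq u(U)$.
\end{lemma}

\begin{proof}
For $n=0$ take $u=0$. Let $n\geq1$ and $t\in U\cap K^{(n)}$. Starting from $W_0=U$, choose successively a point $t_k\neq t$ in $W_{k-1}\cap K^{(n-1)}$ and disjoint open sets $U_k\ni t_k$ and $W_k\ni t$ inside $W_{k-1}$. The sets $U_k$ are pairwise disjoint and miss $t$.

By Urysohn's lemma there is a continuous $h_k:K\to[0,1]$ that vanishes off $U_k$ and equals $1$ on an open neighborhood $V_k$ of $t_k$. Let $u^k:K\to\Delta_{n-1}$ be the map given by induction for $V_k$, and put
\[
u=\sum_{k=1}^\infty\bigl(\underbrace{0,\dots,0}_{k-1},h_k,u^k_1,u^k_2,\dots\bigr).
\]
Each coordinate is a finite sum, so $u$ is continuous. The $k$-th summand vanishes off $U_k$, so $u$ takes values in $\Delta_n$ and vanishes off $U$. Finally, $u(t)=0$, and $u(V_k)$ contains every member of $\sigma_n$ with least element $k$.
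\end{proof}

\subsection{Sums of two coordinates revisited}
For real scalars put $\Theta=\{\pm1\}$ and $\kappa=3/2$. For complex scalars put $\Theta=\{\pm1,\pm i\}$ and $\kappa=9/2$.

\begin{lemma}\label{lem:phase}
Let $a,b$ be scalar families on a set $\Gamma$ such that $|a|\vee|b|$ attains its maximum, and suppose that
\[
\bigl||a_k+\theta a_j|-|b_k+\theta b_j|\bigr|\leq\delta\qquad(j,k\in\Gamma,\ \theta\in\Theta).
\]
Then $\|a-\lambda b\|_\infty\leq\kappa\delta$ for some unimodular $\lambda$.
\end{lemma}

\begin{proof}
We may exchange $a$ and $b$ and multiply each by a unimodular scalar. So assume that $a_k=M:=\max(|a|\vee|b|)>0$ and $b_k\geq0$ for some $k$. The case $j=k$, $\theta=1$ gives $|a_k-b_k|\leq\delta/2$. Fix $j\in\Gamma$.

For real scalars, choose $\theta$ with $\theta b_j\geq0$. Then $a_k+\theta a_j$ and $b_k+\theta b_j$ are both non-negative, so they differ by at most $\delta$. Thus $|a_j-b_j|\leq3\delta/2$.

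For complex scalars, the squared moduli of these two sums differ by at most $4M\delta$ for every $\theta$. The identity $4\xi\overline\eta=\sum_{\theta\in\Theta}\theta|\xi+\theta\eta|^2$ gives $|a_k\overline{a_j}-b_k\overline{b_j}|\leq4M\delta$. Thus $M|a_j-b_j|\leq4M\delta+|a_k-b_k|\,|b_j|\leq9M\delta/2$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the existence part of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:exist}
Let $2\leq\alpha<\omega$, and let $K$ be a compact Hausdorff space with $K^{(\alpha)}\neq\varnothing$ and $|K''|\geq2$. Then there is an isometric $4\kappa(\alpha+1)$-SPR embedding of $C(\sigma_\alpha)$ into $C(K)$.
\end{theorem}

\begin{proof}
Choose distinct points $s\in K^{(\alpha)}$ and $t\in K''$, and a continuous $w:K\to[0,1]$ that equals $0$ on an open set $U\ni s$ and $1$ on an open set $V\ni t$. Lemma~\ref{lem:map} gives continuous maps $u:K\to\Delta_\alpha$ and $v=(v_n):K\to\Delta_2$ with $\sigma_\alpha\subseteq u(U)$ and $\sigma_2\subseteq v(V)$. Let $\phi_1,\phi_2,\dots$ list the functionals $\theta d_A$ ($\theta\in\Theta$, $A\in\sigma_\alpha$), each one twice. Define
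\begin{equation}\label{eq:T}
Tf=(1-w)\,(\widetilde f\circ u)+\frac w4\sum_{n=1}^\infty\phi_n(f)\,v_n .
\end{equation}

At each point of $K$ at most two of the $v_n$ are non-zero. Since $\phi_n(f)\to0$ and $|\phi_n(f)|\leq2\|f\|$, the series converges uniformly and its sum is bounded by $4\|f\|$. So $T$ is a linear contraction into $C(K)$. On $U$ the function $Tf=\widetilde f\circ u$ takes every value of $f$, so $T$ is an isometry.

Given $A,B\in\sigma_\alpha$ and $\theta\in\Theta$, choose $m\neq n$ with $\phi_m=d_A$ and $\phi_n=\theta d_B$. At a point of $V$ where $v=\{m,n\}$, the value of $4Tf$ is $d_A(f)+\theta d_B(f)$ for every $f$. Hence Lemma~\ref{lem:phase} applies to the null families $(d_A(f))_A$ and $(d_A(g))_A$, with $\delta=4\||Tf|-|Tg|\|$. Together with \eqref{eq:inc}, it gives a unimodular $\lambda$ such that
\[
\|Tf-\lambda Tg\|=\|f-\lambda g\|\leq4\kappa(\alpha+1)\,\bigl\||Tf|-|Tg|\bigr\|.\qedhere
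\]
\end{proof}

\begin{rem}
For $\alpha=3$ and $K=\sigma_3$ the auxiliary maps can be read off from the coordinates, and \eqref{eq:T} becomes
\[
Tf(p)=(1-p_1)f(p_2,p_3,\dots)+\frac{p_1}{4}\sum_n\phi_n(f)\,p_{n+1}.
\]
This explains the threshold $\alpha=3$. One non-zero coordinate switches to the second term, and two more select the increments to be compared.
\end{rem}

We turn to necessity. The test functions below are adapted from \cite[Proposition 4.7]{GH}. The following lemma replaces the successive choices of accumulation points made there.

\begin{lemma}\label{lem:rank}
Let $n\geq1$, and let $(F_i)$ be an infinite sequence of closed subsets of a compact Hausdorff space $F$. If any $n$ of them have a common point, but no point lies in infinitely many of them, then $F^{(n)}\neq\varnothing$.
\end{lemma}

\begin{proof}
Every $F_k$ meets $F^{(n-1)}$. This is clear for $n=1$, and for $n>1$ it follows by induction applied to the subsets $F_k\cap F_i$, $i>k$, of $F_k$. Hence the compact set $F^{(n-1)}$ is infinite and has an accumulation point.
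\end{proof}

\begin{prop}\label{prop:nec}
Let $2\leq\alpha<\omega$. If $T:C(\sigma_\alpha)\to C(K)$ is an isometric $C$-SPR embedding, then $K^{(\alpha)}\neq\varnothing$ and $|K''|\geq2$.
\end{prop}

\begin{proof}
Let $x_i$ be the coordinate functions on $\sigma_\alpha$. Put $q=1-x_1$, $e_i=x_1x_i$ for $i\geq2$, and $c=1/(2C)$. The closed sets
\[
F=\{|Tq|=1\}\qquad\text{and}\qquad G=\{|Tq|\leq1-c\}
\]
are disjoint, so it suffices to show that $F^{(\alpha)}$ and $G''$ are non-empty. Applying $T$ to finite sums with arbitrary unimodular coefficients gives, pointwise on $K$,
\[
\sum_i|Tx_i|\leq\alpha,\qquad\sum_i|Te_i|\leq\alpha,\qquad|Tq|+|Te_i|\leq1.
\]
For $i\geq2$ let $F_i=F\cap\{|Tx_i|=1\}$ and $G_i=\{|Te_i|\geq c\}$. These inequalities show that no point lies in infinitely many $F_i$ or $G_i$, and that $G_i\subseteq G$.

If $A\subseteq\N\setminus\{1\}$ has $\alpha$ elements, then $q+\sum_{i\in A}x_i$ has norm $\alpha+1$. A point at which its image attains this norm lies in $\bigcap_{i\in A}F_i$. So $F^{(\alpha)}\neq\varnothing$ by Lemma~\ref{lem:rank}.

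For distinct $i,j\geq2$, evaluation at $\{1,i\}$ and $\{1,j\}$ gives the first inequality in
\begin{align*}
1\leq\min_{|\lambda|=1}\|(e_i+e_j)-\lambda(e_i-e_j)\|
&\leq C\,\bigl\||Te_i+Te_j|-|Te_i-Te_j|\bigr\|\\
&\leq2C\,\bigl\||Te_i|\wedge|Te_j|\bigr\|.
\end{align*}
Thus $G_i\cap G_j\neq\varnothing$, and $G''\neq\varnothing$ by Lemma~\ref{lem:rank}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{On two open questions}
Nothing above depends on this subsection. Question~2 of \cite{GH} asks whether the SPR constant can be made independent of $\alpha$. It can, by comparing runs of consecutive increments instead of single ones.

\begin{prop}
If $3\leq\alpha<\omega$ and $K^{(\alpha)}\neq\varnothing$, then there is an isometric $20\kappa$-SPR embedding of $C[1,\omega^\alpha]$ into $C(K)$.
\end{prop}

\begin{proof}
Let $\ell=\lfloor(\alpha-1)/2\rfloor$, so that $2\ell<\alpha$ and $\alpha+1\leq5\ell$. Keep the notation of the proof of Theorem~\ref{thm:exist}, but take $t$ in the infinite set $K^{(2\ell)}$, and $v:K\to\Delta_{2\ell}$ with $\sigma_{2\ell}\subseteq v(V)$.

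For $P\in\sigma_{2\ell}$ put $\phi_P=\sum_{n\in P}\phi_n$. Each function $P\mapsto\phi_P(f)$ is continuous because $\phi_n(f)\to0$. So $Q=\{P:\|\phi_P\|\leq4\}$ is closed and non-empty. Let $\rho:\sigma_{2\ell}\to Q$ be the nearest point map for the metric $\sum_i3^{-i}|p_i-p_i'|$. Nearest points are unique for this metric, so $\rho$ is continuous by compactness. Define
\[
Sf(P)=\tfrac14\phi_{\rho(P)}(f),\qquad Tf=(1-w)\,(\widetilde f\circ u)+w\,(\widetilde{Sf}\circ v).
\]
Since $S:C(\sigma_\alpha)\to C(\sigma_{2\ell})$ is a contraction, $T$ is an isometry as before.

Let $\Gamma$ be the set of functionals of norm at most $2$ that are sums of at most $\ell$ distinct $d_A$. If $\psi,\chi\in\Gamma$ and $\theta\in\Theta$, then $\psi+\theta\chi=\phi_P$ for some $P\in Q$, because each functional was listed twice. So at some point of $V$ the value of $4Tf$ is $\psi(f)+\theta\chi(f)$ for every $f$. Moreover, every evaluation $f\mapsto f(A)$ is a sum of at most five members of $\Gamma$: cut its telescoping sum into runs of at most $\ell$ consecutive increments.

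If $f$ and $g$ have finite range, then so do $(\psi(f))_{\psi\in\Gamma}$ and $(\psi(g))_{\psi\in\Gamma}$. Lemma~\ref{lem:phase} therefore gives $\min_{|\lambda|=1}\|f-\lambda g\|\leq20\kappa\||Tf|-|Tg|\|$. Such functions are dense in $C(\sigma_\alpha)$, so the inequality holds for all $f$ and $g$.
\end{proof}

\begin{rem}
In spite of this uniformity, $C[1,\omega^\omega]$ has no SPR embedding into itself, which answers \cite[Question 3]{GH}. Let $E\subseteq C[1,\omega^\omega]$ be an infinite-dimensional SPR subspace. By \cite[Theorem 3.4]{FOPT} and \cite[Proposition 2.5]{CGH}, there is $c>0$ such that $\||f|\wedge|g|\|\geq c$ for all norm-one $f,g\in E$. Choose such a $g$ with $g(\omega^\omega)=0$. Then $\{|g|\geq c\}\subseteq[1,\omega^n]$ for some finite $n$. Restriction thus embeds $E$ isomorphically into $C[1,\omega^n]$, and hence into $c_0$ by \eqref{eq:inc}. But $C[1,\omega^\omega]$ is not isomorphic to a subspace of $c_0$ \cite{BP}.
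\end{rem}

\end{document}
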